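\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\newcommand{\e}{\mathtt{e}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\aN}{\alpha_{\mathrm{NCM}}}

\title{A Direct Stability Proof for Adaptive Neural Contraction Metrics, with the Sharp Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive controller built on a learned metric needs a stability certificate that accounts for the learning error. Tsukamoto, Chung, and Slotine gave such a certificate for the adaptive Neural Contraction Metric (aNCM), in the form of an exponential bound on the tracking error. This paper derives that bound from the chain rule for one scalar function, by reading the adaptation law as a speed-gradient law. The proof needs no virtual system, path integral, or auxiliary stability theorem. It also shows that the original statement needs one correction: the off-diagonal entry of the gain condition must be multiplied by $3$. With this change, we obtain the same bound for the same systems and controller. Two explicit examples show that the bound can fail without the change, and that no factor smaller than $3$ suffices.
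\end{abstract}

\section{Introduction}
\label{sec:intro}
Autonomous systems with uncertain dynamics often have to adapt online using a stability certificate that was learned offline. The learned certificate is inexact, and its error enters both the feedback law and the parameter update. A designer therefore needs to know how much error a given set of gains can tolerate, preferably from an argument that is easy to check.

For systems that are multiplicatively separable in the state and the parameter, this question is addressed by the main theorem on adaptive Neural Contraction Metrics (aNCMs)~\cite[Theorem~4]{ancm}. Its proof expands the derivative of a matrix-valued metric along two flows, combines it with the tracking error dynamics, and refers to Theorem~2 of that paper. The latter refers in turn to Theorem~1, which uses a virtual system, a path integral, the comparison lemma, and arguments from~\cite{ncm,nscm}.

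In this work, we replace that chain by one self-contained calculation (Theorem~\ref{thm:main}). The three terms of the aNCM adaptation law together approximate the gradient, with respect to the plant parameter, of the rate of change of a scalar energy. Since that rate is affine in the parameter, the chain rule accounts for all of the parametric uncertainty at once.

We do not prove~\cite[Theorem~4]{ancm} with its printed constant, because that statement is false (Sec.~\ref{sec:examples}; see Remark~\ref{rem:domain} for its quantifiers). Each of the three terms carries a learning error of up to $\bar y\epsilon_\ell$, where $\bar y$ bounds the regressors and $\epsilon_\ell$ is the approximation error, whereas~\cite{ancm} bounds their sum by $\bar y\epsilon_\ell$. Theorem~\ref{thm:main} accepts any valid bound $\kappa$ on this sum. It thus gives the printed result whenever $\kappa=\bar y\epsilon_\ell$ is valid, and it always applies with $\kappa=3\bar y\epsilon_\ell$. Theorem~\ref{thm:sharp} shows that the factor $3$ is optimal.

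\subsubsection*{Related Work}
Contraction metrics~\cite{contraction} were modeled by neural networks in~\cite{ncm,nscm} and made adaptive in~\cite{ancm}; see also~\cite[Sec.~8.2]{tutorial}. The controller, the function $V$, and the $2\times2$ form of the gain condition used below are those of~\cite{ancm}, whose arXiv version is the one we refer to. We are not aware of an earlier simplification or correction of its proof.

The speed-gradient viewpoint is due to Fradkov~\cite{fradkov80}; see~\cite{fradkov25} for exponential bounds with leakage and bounded disturbances. The leakage term is the $\sigma$-modification of robust adaptive control~\cite{ioannou}. Splitting the derivative of a parameter-dependent Lyapunov function into a nominal part and a part linear in the estimation error is also standard~\cite{krstic}, and the closest instance we know is the proof of~\cite[Theorem~1]{lopez}. The laws in~\cite{fradkov25,lopez} use the exact gradient. We apply the same idea to a learned gradient, and determine the worst-case cost of its error. None of these results is invoked in our proofs.

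\subsubsection*{Notation}
The symbol $\|\cdot\|$ stands for the Euclidean norm and the matrix norm it induces. Symmetric matrices are ordered by $\preceq$, the identity is $I$, and $\sym(A)=(A+A^\top)/2$. Gradients and tuples are column vectors. Solutions are locally absolutely continuous, and relations involving time derivatives hold almost everywhere.

\section{aNCM for Trajectory Tracking Control}
\label{sec:setting}
This section recalls the setting of~\cite{ancm}. The plant and the target, with states in $\mathbb{R}^n$ and inputs in $\mathbb{R}^m$, are
\begin{align}
\dot x&=f(x,\theta)+B(x,\theta)u+d(x)=Y\theta+d,\label{eq:plant}\\
\dot x_d&=f(x_d,\theta)+B(x_d,\theta)u_d(x_d)=Y_d\theta.\label{eq:target}
\end{align}
Multiplicative separability means that $f$ and $B$ are linear in some function of the unknown constant parameter. As in~\cite{ancm}, that function is absorbed into $\theta\in\mathbb{R}^p$. Then $f$ and $B$ are linear in $\theta$, which defines the regressors $Y=Y(x,u)$ and $Y_d=Y(x_d,u_d)$.

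Let $\hat\theta$ be the estimate of $\theta$, and put $\e=x-x_d$, $\tilde\theta=\hat\theta-\theta$, and $\tilde Y=Y-Y_d$. From now on $B=B(x,\hat\theta)$, and $A=A(x,x_d,\hat\theta)$ is any matrix with
\begin{equation}
A\e=f(x,\hat\theta)-f(x_d,\hat\theta)+(B-B(x_d,\hat\theta))u_d.\label{eq:sdc}
\end{equation}
For an $n\times n$ matrix function $N(x,x_d,\hat\theta)$ and $q\in\{x,x_d\}$, let $dN_q$ be the matrix whose $i$th row is $((\partial N/\partial q_i)\e)^\top/2$, and set
\begin{equation}
g[N]=(Y^\top dN_x+Y_d^\top dN_{x_d}+\tilde Y^\top N)\e.\label{eq:g}
\end{equation}
Given a learned matrix function $\cM(x,x_d,\hat\theta)$, a weight $R(x,x_d)\succ0$, and gains $\Gamma\succ0$ and $\sigma\ge0$, the aNCM controller is
\begin{equation}
u=u_d-R^{-1}B^\top\cM\e,\qquad
\dot{\hat\theta}=\Gamma(g[\cM]-\sigma\hat\theta).\label{eq:control}
\end{equation}
The regressor $Y$ is always evaluated at this $u$, so $g[N]$ is linear in $N$.

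Finally, let $K=BR^{-1}B^\top$, and let $D$ denote differentiation along the closed loop with $\theta$ replaced by $\hat\theta$:
\begin{equation}
Dx=Y\hat\theta+d,\quad Dx_d=Y_d\hat\theta,\quad D\hat\theta=\dot{\hat\theta}.\label{eq:D}
\end{equation}
This is the operator $(d/dt)|_{\hat\theta}$ of~\cite{ancm}.

\begin{assumption}
\label{asmp}
We have $\|d\|\le\bar d$, $\|\theta\|\le\bar\theta$, and $\underline\gamma I\preceq\Gamma\preceq\overline\gamma I$ with $\underline\gamma>0$. On a set $\mathcal{D}=\mathcal{S}\times\mathcal{S}\times\mathcal{S}_\theta$ of triples $(x,x_d,\hat\theta)$, a $C^1$ metric $M(x,x_d,\hat\theta)\succ0$ satisfies
\begin{gather}
-D\bar W+2\sym(A\bar W)-2\nu K\preceq-2\alpha\bar W,\label{eq:lmi}\\
I\preceq\bar W\preceq\chi I,\label{eq:cond}
\end{gather}
where $\bar W=\nu M^{-1}$, $\nu=1/\underline\omega$, $\chi=\overline\omega/\underline\omega$, and $\alpha,\underline\omega,\overline\omega>0$. On the same set, for $q=x,x_d$,
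\begin{gather}
\|\cM-M\|\le\epsilon_\ell,\qquad\|d\cM_q-dM_q\|\le\epsilon_\ell,\label{eq:learn}\\
\|B\|\le\bar b,\quad\|R^{-1}\|\le\bar\rho,\quad\|Y\|,\|Y_d\|,\|\tilde Y\|\le\bar y.\label{eq:bounds}
\end{gather}
Moreover, $\aN=\alpha-\bar\rho\bar b^2\epsilon_\ell\sqrt\chi>0$.
\end{assumption}

These are the hypotheses of~\cite[Theorem~4]{ancm}, apart from its gain condition. There $M$ also minimizes $\bar d\chi/\aN$ and $\cM$ is a neural network, but we need neither property.

\begin{remark}
\label{rem:domain}
In~\cite{ancm}, \eqref{eq:learn} is assumed on a compact $\mathcal{D}$, so the conclusion concerns solutions while they stay in $\mathcal{D}$. The other hypotheses are written there for all arguments, but the parameter cannot range over all of $\mathbb{R}^p$. If it did, \eqref{eq:bounds} would force the linear map $B(x,\cdot)$ to vanish. Also, for $d=0$ and continuous $A$, \eqref{eq:lmi} at $x=x_d$, $\hat\theta=0$ would read $0\preceq-2\alpha\bar W$. We therefore impose the hypotheses on $\mathcal{D}$ only, which covers any larger range as well. Compactness is not used.
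\end{remark}

\section{Stability of aNCM Control}
\label{sec:main}
The learning error enters the adaptation law only through $g[\cM-M]$. Let $\kappa\ge0$ be any constant such that
\begin{equation}
\|g[\cM-M]\|\le\kappa\|\e\|\quad\text{on }\mathcal{D}.\label{eq:kappa}
\end{equation}
By the triangle inequality in \eqref{eq:g}, Assumption~\ref{asmp} always permits $\kappa=3\bar y\epsilon_\ell$.

\begin{theorem}
\label{thm:main}
Suppose that Assumption~\ref{asmp} holds and that, for some $\alpha_a>0$ and some $\kappa$ as in \eqref{eq:kappa},
\begin{equation}
\begin{bmatrix}-2\aN/\overline\omega&\kappa\\ \kappa&-2\sigma\end{bmatrix}
\preceq-2\alpha_a\begin{bmatrix}1/\underline\omega&0\\0&1/\underline\gamma\end{bmatrix}.
\label{eq:gain}
\end{equation}
Let $V=\e^\top M\e+\tilde\theta^\top\Gamma^{-1}\tilde\theta$ and $\bar d_a=\sigma\sqrt{\overline\gamma}\,\bar\theta+\bar d/\sqrt{\underline\omega}$. Then every solution of \eqref{eq:plant}, \eqref{eq:target}, and \eqref{eq:control} that stays in $\mathcal{D}$ during $[0,t]$ satisfies
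\begin{equation}
\|\e(t)\|\le\sqrt{\overline\omega}\Big(\sqrt{V(0)}\,e^{-\alpha_at}+\frac{\bar d_a}{\alpha_a}(1-e^{-\alpha_at})\Big).
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
The energy $E=\e^\top M\e/2$ has gradients $\nabla_xE=(dM_x+M)\e$ and $\nabla_{x_d}E=(dM_{x_d}-M)\e$, so
\[
g[M]=Y^\top\nabla_xE+Y_d^\top\nabla_{x_d}E.
\]
Since $\dot x=Dx-Y\tilde\theta$ and $\dot x_d=Dx_d-Y_d\tilde\theta$, the chain rule gives $\dot E=DE-\tilde\theta^\top g[M]$. By \eqref{eq:control}, therefore,
\begin{equation}
\dot V/2=DE+\tilde\theta^\top g[\cM-M]-\sigma\|\tilde\theta\|^2-\sigma\tilde\theta^\top\theta.
\label{eq:identity}
\end{equation}

We have $D\e=(A-K\cM)\e+d$ by \eqref{eq:sdc}, and $M(D\bar W)M=-\nu DM$. Evaluating the quadratic forms in \eqref{eq:lmi} at the vector $M\e$ thus yields
\begin{align}
DE&\le-\alpha\,\e^\top M\e+(M\e)^\top\big(K(M-\cM)\e+d\big)\nonumber\\
&\le-\aN\,\e^\top M\e+\bar d\sqrt{V/\underline\omega},\label{eq:nominal}
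\end{align}
because $\|K\|\le\bar\rho\bar b^2$ and, by \eqref{eq:cond}, both $\underline\omega\|M\e\|^2$ and $\|\e\|^2/\overline\omega$ are at most $\e^\top M\e$. Insert \eqref{eq:nominal}, \eqref{eq:kappa}, and $\|\tilde\theta\|\le\sqrt{\overline\gamma V}$ into \eqref{eq:identity}, and evaluate \eqref{eq:gain} at $(\|\e\|,\|\tilde\theta\|)$:
\begin{align*}
\dot V/2-\bar d_a\sqrt V
&\le-\frac{\aN}{\overline\omega}\|\e\|^2+\kappa\|\e\|\|\tilde\theta\|-\sigma\|\tilde\theta\|^2\\
&\le-\alpha_a\big(\|\e\|^2/\underline\omega+\|\tilde\theta\|^2/\underline\gamma\big)\le-\alpha_aV.
\end{align*}

Let $r(t)\ge0$ be the expression in parentheses in \eqref{eq:main}, so that $\dot r=-\alpha_ar+\bar d_a$. The continuous function $h=\sqrt V-r$ starts at $0$. Wherever $h>0$, we have $V>0$ and $\dot h\le-\alpha_ah<0$. Hence $h$ never becomes positive, and $\|\e\|\le\sqrt{\overline\omega V}\le\sqrt{\overline\omega}\,r$.
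\end{proof}

\begin{remark}
The estimate of the $2\times2$ quadratic form is the one in~\cite{ancm}, and the saving lies in what precedes it. Identity \eqref{eq:identity} replaces the separate treatment of the uncertainty in $\dot M$ and in $\dot\e$. Inequality \eqref{eq:nominal} uses \eqref{eq:lmi} at a single vector, so no differential displacement, virtual system, or path from $x_d$ to $x$ is needed.
\end{remark}

The same two relations give the asymptotic statement~\cite[Corollary~2]{ancm}. Its last step is Tao's substitute for Barbalat's lemma~\cite{tao}.

\begin{corollary}
Under Assumption~\ref{asmp} with $\epsilon_\ell=0$, $\bar d=0$, and $\sigma=0$, every solution that stays in $\mathcal{D}$ for all $t\ge0$ satisfies $\e(t)\to0$.
\end{corollary}
\begin{proof}
Relations \eqref{eq:identity} and \eqref{eq:nominal} do not use \eqref{eq:gain}. They give $\dot V\le-2\alpha\|\e\|^2/\overline\omega$, so $\|\e\|^2$ is integrable. As $\dot\e=\tilde Y\theta$, the derivative of $\|\e\|^3$ is at most $3\bar y\bar\theta\|\e\|^2$ in absolute value, and is integrable too. Hence $\|\e\|$ has a limit, which must be $0$.
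\end{proof}

\section{Practical Selection of aNCM Gains}
\label{sec:gains}
The gain condition printed in~\cite{ancm} is \eqref{eq:gain} with $\bar y\epsilon_\ell$ in place of $\kappa$. By Theorem~\ref{thm:main}, it is correct as it stands if $\bar y$ bounds the sum $\|Y\|+\|Y_d\|+\|\tilde Y\|$. It is also correct if $\cM-M$ does not depend on $x$ and $x_d$, since only one term of $g[\cM-M]$ then remains. In other cases, the gains can be rescaled without loss of rate.

\begin{proposition}
Suppose that Assumption~\ref{asmp} holds and that $(\Gamma,\sigma,\alpha_a)$ satisfies the printed gain condition. Apply \eqref{eq:control} with the gains $(\Gamma/9,9\sigma)$, and suppose that \eqref{eq:lmi} still holds, which is automatic if $M$ does not depend on $\hat\theta$. Then, while the solution stays in $\mathcal{D}$, $\|\e(t)\|$ is at most three times the right-hand side of \eqref{eq:main} computed with the original gains.
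\end{proposition}
\begin{proof}
Multiplying the printed condition on both sides by $\diag(1,3)$ gives \eqref{eq:gain} for the new gains, with $\kappa=3\bar y\epsilon_\ell$ and the same $\alpha_a$. The rescaling multiplies each of $\sqrt{V(0)}$ and $\bar d_a$ by at most $3$, so Theorem~\ref{thm:main} gives the claim.
\end{proof}

\section{Examples}
\label{sec:examples}
This section shows that the correction cannot be avoided; it plays no part in the proof of Theorem~\ref{thm:main}. Both examples have
\[
\bar d=0,\quad M=I,\quad\Gamma=I,\quad\sigma=1,\quad\bar\theta=\|\theta\|,
\]
and $\underline\omega=\overline\omega=\underline\gamma=\overline\gamma=1$. In particular $\chi=1$, so $M$ is optimal in the sense of~\cite{ancm}. When $\alpha_a<\min(\aN,1)$, condition \eqref{eq:gain} reduces to
\begin{equation}
\kappa^2\le4(\aN-\alpha_a)(1-\alpha_a).\label{eq:scalar}
\end{equation}
The right-hand side of \eqref{eq:main} tends to $\bar\theta/\alpha_a$, which will equal $1/2$. To contradict \eqref{eq:main}, it is then enough to exhibit a closed-loop equilibrium in $\mathcal{D}$ with $\|\e\|=1$. In both examples the true parameter lies in $\mathcal{S}_\theta$.

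\subsubsection{Failure of the Printed Condition}
Consider the scalar plant $\dot x=\theta^\top u$ with two inputs, for which $A=0$, $B=\hat\theta^\top$, $Y=u^\top$, and $Y_d=u_d^\top$. Take
\begin{gather*}
\theta=(0,\tfrac1{20}),\quad u_d=(10^4+\tfrac12,0),\quad R^{-1}=\diag(1,400),\\
\cM=1+\epsilon_\ell\tanh(2x+2x_d),\quad\epsilon_\ell=10^{-4}.
\end{gather*}
Let $\mathcal{S}=[-\frac12,\frac12]$, and let $\mathcal{S}_\theta$ be the solid triangle with vertices $(1,0)$, $(0,\frac1{20})$, and $(1,\frac1{20})$.

On $\mathcal{D}$ we have $K=\hat\theta_1^2+(20\hat\theta_2)^2\ge\frac12$, so \eqref{eq:lmi} holds with $\alpha=\frac12$. Since $|\e|\le1$ and $d\cM_q=\epsilon_\ell\,\e/\cosh^2(2x+2x_d)$, \eqref{eq:learn} holds. Since $\|u-u_d\|\le21|\cM\e|$, \eqref{eq:bounds} holds with $\bar b=1.1$, $\bar\rho=400$, and $\bar y=11000$. Thus $\aN=0.4516$ and $\bar y\epsilon_\ell=1.1$. By \eqref{eq:scalar}, the printed condition holds for $\alpha_a=0.1$, because $1.21<4(0.35)(0.9)$.

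At $x=\frac12$, $x_d=-\frac12$, $\hat\theta=(1,0)$, the input is $u=(10^4-\frac12,0)$. Hence $\dot x=\dot x_d=0$, and
\[
g[\cM]=\epsilon_\ell(u+u_d)+(u-u_d)=(1,0)=\sigma\hat\theta.
\]
This is an equilibrium with $\e=1$, so \eqref{eq:main} fails.

The failure persists if \eqref{eq:lmi}, \eqref{eq:cond}, and \eqref{eq:bounds} are required for all $x,x_d\in\mathbb{R}$. Indeed, multiply $\cM$ by a smooth cutoff $\psi(\e)\in[0,1]$ that equals $1$ for $|\e|\le1$ and $0$ for $|\e|\ge2$. Nothing changes on $\mathcal{D}$, and $|\cM\e|\le3$ everywhere, so the same constants apply.

\subsubsection{Optimality of the Factor 3}
In the plane, all three error terms can be nearly extremal at the same point.

\begin{theorem}
\label{thm:sharp}
For every $c\in[0,3)$, there are a system and a controller that satisfy Assumption~\ref{asmp}, and \eqref{eq:gain} with $c\bar y\epsilon_\ell$ in place of $\kappa$, for which a solution stays in $\mathcal{D}$ and violates \eqref{eq:main}. The learning error $\epsilon_\ell$ can be arbitrarily small.
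\end{theorem}
\begin{proof}
Put $\alpha_a=(3-c)/6$, $\beta=\alpha_a/2$, and $\epsilon_\ell=2/(3\Omega)$, where $\Omega\ge1$ will be large. Define
\[
J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad
H(\phi)=\begin{bmatrix}\sin\phi&\cos\phi\\ \cos\phi&-\sin\phi\end{bmatrix},
\]
and $F=\Omega J-I$. Consider $\dot x=\theta_1Fx+\theta_2u$ with $\theta=(0,\beta)$, $u_d=0$, and $R=\beta^2I$. Then $A=\hat\theta_1F$, $B=\hat\theta_2I$, $Y=[Fx,u]$, and $Y_d=[Fx_d,0]$.

Let $\mathcal{S}$ be the solid equilateral triangle with vertices $0$, $v=(\frac12,\frac{\sqrt3}2)$, and $w=(-\frac12,\frac{\sqrt3}2)$, so that $\|x\|,\|x_d\|,\|\e\|\le1$ on $\mathcal{D}$. Let
\begin{gather*}
\mathcal{S}_\theta=\{\vartheta\in[0,1]\times[0,\beta]:\vartheta_1+\vartheta_2^2/\beta^2\ge1\},\\
\cM=I+\epsilon_\ell H(\phi),\quad\phi=2(Jv)^\top x+2(Jw)^\top x_d.
\end{gather*}
This $\cM$ is a network with two sinusoidal neurons.

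Since $\sym(F)=-I$, \eqref{eq:lmi} holds with $\alpha=1$. The matrices $H$ and $H'$ are orthogonal, and
\[
d\cM_x=\epsilon_\ell Jv(H'\e)^\top,\qquad d\cM_{x_d}=\epsilon_\ell Jw(H'\e)^\top,
\]
so \eqref{eq:learn} holds. As $\|u\|\le2/\beta$, \eqref{eq:bounds} holds with $\bar b=\beta$, $\bar\rho=\beta^{-2}$, and $\bar y=\Omega+1+2/\beta$. Thus $\aN=1-\epsilon_\ell$. For $\kappa=c\bar y\epsilon_\ell$ and $\Omega\to\infty$, the two sides of \eqref{eq:scalar} tend to $(2c/3)^2$ and $(1+c/3)^2$. Since $c<3$, the gain condition holds for all large $\Omega$.

At $x=v$, $x_d=w$, $\hat\theta=(1,0)$, we have $u=0$ and $\dot x=\dot x_d=0$. Moreover $\e=(1,0)$ and $\phi=0$, so $H\e=J\e$ and $H'\e=\e$. The second component of $g[\cM]$ vanishes. As $(Fz)^\top Jz=\Omega$ for every unit vector $z$, the first component is
\begin{multline*}
\epsilon_\ell\big((Fv)^\top Jv+(Fw)^\top Jw+(F\e)^\top J\e\big)+(F\e)^\top\e\\
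=3\epsilon_\ell\Omega-1=1.
\end{multline*}
Hence $g[\cM]=\sigma\hat\theta$, and this point is an equilibrium with $\|\e\|=1$, whereas $\bar\theta/\alpha_a=1/2$.
\end{proof}

\section{Conclusion}
The exponential bound for aNCM control follows from the chain rule for a scalar energy, with the contraction inequality evaluated at one vector. The learning error affects the adaptation through a single constant $\kappa$. Under the hypotheses of~\cite{ancm}, one may take $\kappa=3\bar y\epsilon_\ell$, and no smaller multiple of $\bar y\epsilon_\ell$ guarantees the bound in general.

\end{document}
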